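\documentclass[sigconf,nonacm=true]{acmart}
\setcopyright{none}
\usepackage{mathpartir}
\usepackage{tabularx}

\newcommand{\Srt}{\mathsf{Sort}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Setu}{\mathsf{Set}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\Jel}{\mathsf{J}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\irrel}{\mathsf{irrel}}
\newcommand{\Fls}{\mathsf{False}}
\newcommand{\JB}{\mathsf{JB}}
\newcommand{\Ent}{\mathsf{Entity}}
\newcommand{\Sing}{\mathsf{Sing}}
\newcommand{\imax}{\mathsf{imax}}
\newcommand{\Dom}{\mathbb{D}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ext}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\cd}[1]{\ulcorner #1\urcorner}
\newcommand{\up}{{\uparrow}}
\newcommand{\tabl}{\mathrm{tab}}
\newcommand{\rcd}{\mathrm{rcd}}
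\newcommand{\val}{\mathrm{val}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\node}{\mathrm{node}}
\newcommand{\ix}{\mathrm{ix}}
\newcommand{\rn}[1]{\textsc{#1}}

\begin{document}

\title{Proofs as Least Elements: A Direct Consistency Proof for the Eigenius Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Eigenius kernel combines untyped conversion with an impredicative $\Prop$, cumulative universes, inductive families and coercion-free subsumption. Will proves it consistent in ZFC with $\omega$ inaccessible cardinals. His model has to know which terms are proofs, so the argument passes through confluence, subject reduction, a translation into bidirectional form and agreement of sorts.

We give a proof from the same cardinals that uses none of these. First, raw terms denote elements of a graph model, where conversion is equality. Second, a type is a set of pairwise incompatible values, a term inhabits it by \emph{containing} one of them, and the only value of a proof is $\emptyset$. One induction then shows that typing is membership and subsumption is inclusion. Third, recursors are untyped fixed points. Consistency follows, also with proof irrelevance, the justification predicate and knowledge graphs. The interpretation differs from Will's, and both semantic soundness and the condition on further axioms refer to ours. We assume that a family which owes its large elimination to being data is data at every level instance. Singleton types must either carry their base type or obey the restriction of Will's fragment $\KK_1$; in the second case our model identifies all graph resources.
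\end{abstract}

\maketitle

\section{Introduction \& Semantic Motivation}
\label{sec:intro}

Proof-assistant kernels are commonly justified by reading types as sets, and commonly implemented with a conversion test that ignores types. The two practices are hard to reconcile. A set-theoretic function obeys the $\beta$-law only on its domain, while an untyped conversion keeps no record that its redexes respect domains.

Will~\cite{will} meets this problem in \emph{Eigenius}, a kernel for scientific knowledge stores. His master theorem~\cite[Theorem~5.3]{will} assumes inaccessible cardinals $\kappa_0<\kappa_1<\cdots$ and has two parts. Part~(1) says that, over an environment whose axioms have inhabited interpretations, typing denotes membership and subsumption denotes inclusion. This covers the declarative kernel and two bidirectional fragments $\KK_0$ and $\KK_1$. Part~(2) says that $\Fls$ has no closed proof, even with a proof-irrelevance axiom $\irrel$, a justification predicate $\JB$ and a typed knowledge graph.

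\subsection{Untyped Conversion vs.\ Impredicativity}

A proof of $\Pi P{:}\Prop.\,P\to P$ cannot be a function graph, since it would contain the proposition that it inhabits. Following Miquel and Werner~\cite{mw}, Will therefore interprets proofs as $\emptyset$ and other abstractions as graphs. This case distinction must be shown to survive conversion, which takes four steps:
\begin{enumerate}
\item confluence, and with it injectivity of type formers and transitivity of algorithmic subsumption;
\item subject reduction for an annotated reduction, and a lifting of plain reductions to annotated ones;
\item a translation of declarative derivations into $\KK_1$;
\item agreement of all derivations on which terms are proofs, and then soundness of annotated reduction.
\end{enumerate}
The induction on typing derivations comes after these.

\subsection{Motivating Example: A Misapplied Proof}

Let $\top$ be a true proposition and let $e:=\lambda x{:}\top.\,x$. Aczel's trace encoding~\cite{aczel} removes the case distinction by coding a function $f$ as $\{(x,t):t\in f(x)\}$. Then $e$ denotes $\emptyset$, as a proof should. But $e\,5$ also denotes $\emptyset$, and it reduces to $5$. The term is ill typed, yet it takes subject reduction to keep such terms out of a conversion.

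\paragraph{How the present model resolves it.}
We separate the \emph{denotation} of a term from its \emph{value} in a type. The denotation of $e$ is the untyped identity function, so $e\,5$ denotes $5$. The type $\top\to\top$ has one value, the trace $\emptyset$, and $e$ inhabits it because its denotation contains $\emptyset$. Quantifiers range over values only, so $\Prop$ has two truth values and is impredicative. Since denotations depend monotonically on variables, whatever a term contains beyond its value cannot change a type that mentions it. The interpretation never asks whether a term is a proof.

\subsection{Contributions \& Road Map}

Section~\ref{sec:kernel} fixes the calculus. The proof is self-contained and uses no result of~\cite{will}.
\begin{itemize}
\item \textbf{Conversion (\S\ref{sec:model}).} Every raw term has a denotation, and convertible terms have the same one.
\item \textbf{Typing \& Subsumption (\S\ref{sec:sound}).} One induction covers the declarative and bidirectional systems. It also admits $\Prop\preceq\Setu$, which the model of~\cite{will} must exclude.
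\item \textbf{Inductive Families (\S\ref{sec:ind}).} Recursors, including index-forced subsingleton eliminators, satisfy their computation rules on all arguments.
\item \textbf{Consistency (\S\ref{sec:cons}).} From $\omega$ inaccessibles we obtain both parts of the master theorem, with the scope stated next.
\end{itemize}

\paragraph{Scope.}
The simplification comes from changing the model. We prove part~(1) for our interpretation, and we do not reprove it for the stratified one. The hypothesis on additional axioms is also read in our model. The two readings can differ on axioms that depend on how sets are coded, such as equations between types, or between records with undeclared fields. Part~(2) mentions no interpretation and is unaffected. Section~\ref{sec:kernel} spells out rules that~\cite{will} leaves implicit. Two points matter there: large elimination out of a data family requires a level that is never zero, and singletons either carry their base type or are restricted as in $\KK_1$.

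\section{The Kernel \& Its Subsumption Rules}
\label{sec:kernel}

\subsection{Terms, Conversion \& Typing}

Levels $\ell$ are built from parameters by $0$, successor, $\max$ and $\imax$. Here $\imax(m,0)=0$, and $\imax(m,n)=\max(m,n)$ for $n>0$. Levels are compared under all valuations. We write $\Prop=\Srt\,0$ and $\Setu=\Srt\,1$. The kernel terms are
\begin{align*}
a,A ::={}& x \mid \Srt\,\ell \mid c.\{\bar\ell\} \mid \Pi x{:}A.\,B \mid \lambda x{:}A.\,b \mid a\,b \mid (a:A)\\
&\mid [\Delta] \mid \{k=a_k\}_{k\in K} \mid a.k\\
&\mid \Id\,A\,a\,b \mid \refl\,a \mid \Jel\,a\,C\,d\,b\,p .
\end{align*}
In a record type $[\Delta]$, the variables of the telescope $\Delta=(y_1{:}B_1,\dots,y_m{:}B_m)$ also serve as labels. We treat $\Sigma$-types, pairs and their projections as the record forms with two reserved labels.

Conversion $\equiv$ is the least congruence on raw terms that contains equivalence of levels, the equations
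\begin{align*}
(\lambda x{:}A.\,b)\,a&\equiv b[a/x], & \{k=a_k\}_{k\in K}.k&\equiv a_k,\\
\Jel\,a\,C\,d\,b\,(\refl\,a')&\equiv d, & (a:A)&\equiv a,
\end{align*}
the unfolding $\delta$ of transparent definitions, and the rule $\iota$ below. It contains the joinability relation of~\cite{will}.

\begin{figure*}[t]
\footnotesize
\begin{mathpar}
\inferrule*[right=Var]{(x{:}A)\in\Gamma}{x:A}\and
\inferrule*[right=Const]{(c.\{\bar u\}:A)\in\Env}{c.\{\bar\ell\}:A[\bar\ell/\bar u]}\and
\inferrule*[right=Sort]{ }{\Srt\,\ell:\Srt\,(\ell+1)}\and
\inferrule*[right=Ann]{a:A}{(a:A):A}\and
\inferrule*[right=Sub]{a:A\\A\preceq B}{a:B}\and
\inferrule*[right=$\Pi$-F]{A:\Srt\,\ell\\x{:}A\vdash B:\Srt\,\ell'}{\Pi x{:}A.\,B:\Srt\,\imax(\ell,\ell')}\and
\inferrule*[right=$\Pi$-I]{A:\Srt\,\ell\\x{:}A\vdash b:B}{\lambda x{:}A.\,b:\Pi x{:}A.\,B}\and
\inferrule*[right=$\Pi$-E]{f:\Pi x{:}A.\,B\\a:A}{f\,a:B[a/x]}\and
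\inferrule*[right=Rec-F]{\Delta_{<j}\vdash B_j:\Srt\,\ell_j\ \ (\forall j)}{[\Delta]:\Srt\,\max\nolimits_j\ell_j}\and
\inferrule*[right=Rec-I]{[\Delta]:\Srt\,\ell\\\bar y\subseteq K\\a_{y_j}:B_j[a_{\bar y}/\bar y]\ \ (\forall j)}{\{k=a_k\}_{k\in K}:[\Delta]}\and
\inferrule*[right=Rec-E]{a:[\Delta]}{a.y_j:B_j[a.\bar y/\bar y]}\and
\inferrule*[right=Id-F]{A:\Srt\,\ell\\a,b:A}{\Id\,A\,a\,b:\Prop}\and
\inferrule*[right=Id-I]{a:A}{\refl\,a:\Id\,A\,a\,a}\and
\inferrule*[right=Id-E]{p:\Id\,A\,a\,b\\C:\Pi y{:}A.\,\Id\,A\,a\,y\to\Srt\,\ell\\d:C\,a\,(\refl\,a)}{\Jel\,a\,C\,d\,b\,p:C\,b\,p}\and
\inferrule*[right=S-Conv]{A\equiv B}{A\preceq B}\and
\inferrule*[right=S-Trans]{A\preceq B\\B\preceq C}{A\preceq C}\and
\inferrule*[right=S-Cum]{\ell\le\ell'}{\Srt\,\ell\preceq\Srt\,\ell'}\and
\inferrule*[right=S-$\Pi$]{A\equiv A'\\x{:}A'\vdash B\preceq B'}{\Pi x{:}A.\,B\preceq\Pi x{:}A'.\,B'}\and
\inferrule*[right=Rec-Sub]{[\Delta']:\Srt\,\ell\\\text{each }(y{:}B')\in\Delta'\text{ has }(y{:}B)\in\Delta\text{ with }\Delta\vdash B\preceq B'}{[\Delta]\preceq[\Delta']}\\
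\inferrule*[right=Graph]{ }{\Ent,O:\Setu\quad r:\Ent}\and
\inferrule*[right=Mem]{(r,O)\in M}{r:O}\and
\inferrule*[right=Class-Ent]{ }{O\preceq\Ent}\and
\inferrule*[right=Class-Sub]{O\sqsubseteq O'}{O\preceq O'}\and
\inferrule*[right=Sing-F]{T:\Srt\,\ell\\a:T}{\Sing_T\,a:\Srt\,\ell}\and
\inferrule*[right=Sing-I]{a:T}{a:\Sing_T\,a}\and
\inferrule*[right=Sing-Sub]{a:T\\T\preceq U}{\Sing_T\,a\preceq U}\and
\inferrule*[right=Join-F]{T_1,T_2:\Srt\,\ell}{T_1\vee T_2:\Srt\,\ell}\and
\inferrule*[right=Join-I]{T_1,T_2:\Srt\,\ell}{T_i\preceq T_1\vee T_2}\and
\inferrule*[right=Join-L]{T_1\preceq U\\T_2\preceq U}{T_1\vee T_2\preceq U}
\end{mathpar}
\caption{Typing and subsumption: the kernel rules, followed by the graph rules. The ambient context $\Gamma$ is suppressed, and newly bound variables are fresh.}
\Description{Inference rules for typing and subsumption.}
\label{fig:rules}
\end{figure*}

\paragraph{One system for three.}
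Figure~\ref{fig:rules} keeps only the premises that we use. Each declarative derivation of~\cite{will} gives a derivation here, rule by rule. The formation premises of $\Pi$-\rn{I} and of pairing come from the subderivation that $\Gamma,x{:}A$ is a context. The record rules of~\cite{will} refer to the level bound assigned by record formation, so they presuppose well-formed record types; we print that premise where it is needed.

The same holds for $\KK_0$ and $\KK_1$ when synthesis and checking are both read as typing. Their rules take expected types and named reducts to be well formed, and each is one of our rules composed with conversions. For instance, application converts the type of the head to a product, applies $\Pi$-\rn{E}, and converts $B[a/x]$ to $B[(a:A)/x]$.

\subsection{Environments \& Inductive Families}

An environment $\Env$ is a list of axioms, definitions and inductive declarations. Each has level parameters $\bar u$ and is checked against its predecessors. An inductive declaration introduces
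\[
D:\Pi\Delta_P.\,\Pi\Delta_I.\,\Srt\,\ell,\qquad c_k:\Pi\Delta_P.\,\Pi\Delta_k.\,D\,\bar p\,\bar t_k ,
\]
where $\bar p$ and $\bar\imath$ are the variables of $\Delta_P$ and $\Delta_I$. A field $y_j{:}B_j$ of $\Delta_k$ is \emph{recursive} if $B_j=\Pi\Theta_j.\,D\,\bar p\,\bar s_j$. Apart from these heads and the conclusions, $D$ does not occur. A field is \emph{forced} by index $i$ if $t_{k,i}=y_j$ and, up to annotations, $B_j$ is the $i$-th type of $\Delta_I$ instantiated at $t_{k,1},\dots,t_{k,i-1}$. The family is a \emph{subsingleton} if $\ell$ is always $0$, there is at most one constructor, and each field is forced or has $B_j:\Prop$. The admissibility conditions are:
\begin{itemize}
\item[(A1)] With $D$ a bare constant, the two displayed types have sorts, as do the entries of their telescopes and of each $\Theta_j$.
\item[(A2)] Whenever $\ell$ is positive, it bounds the sorts of the non-recursive $B_j$ and of the entries of each $\Theta_j$.
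\item[(A3)] The motive of the recursor lands in $\Prop$, unless $\ell$ is never $0$ or $D$ is a subsingleton.
\end{itemize}
Condition~(A2) is the bound of~\cite{will} on the sort of $B_j$, unfolded through $\Pi$-\rn{F}. For~(A3), that paper writes that $\ell$ is not equivalent to $0$. This has to mean ``never $0$'': otherwise a two-constructor family in $\Srt\,u$, taken at $u=0$, would refute $\irrel$.

The recursor takes $\bar p$, a motive $C:\Pi\Delta_I.\,D\,\bar p\,\bar\imath\to\Srt\,\ell'$, branches
\[
f_k:\Pi\Delta_k.\,\Pi\bigl(h_j:\Pi\Theta_j.\,C\,\bar s_j\,(y_j\,\bar\theta)\bigr)_{j}.\,C\,\bar t_k\,(c_k\,\bar p\,\bar y),
\]
indices $\bar\imath$ and $z:D\,\bar p\,\bar\imath$, and returns $C\,\bar\imath\,z$. Here $j$ runs over the recursive fields and $\bar\theta$ lists the variables of $\Theta_j$. It computes by
\begin{multline}
\rec_D\,\bar p\,C\,\bar f\,\bar\imath\,(c_k\,\bar p'\,\bar a)\equiv{}\\
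f_k\,\bar a^*\,\bigl(\lambda\Theta_j.\,\rec_D\,\bar p\,C\,\bar f\;\bar s_j[\bar a^*/\bar y]\;(a_j\,\bar\theta)\bigr)_j .\tag{$\iota$}
\end{multline}
The term $a^*_j$ is the index that forces $y_j$ if there is one, and $a_j$ otherwise. All arguments are arbitrary raw terms, and the levels of $c_k$ need not match those of $\rec_D$.

\subsection{Knowledge Graphs \& Justification}
\label{sec:kg}

A knowledge graph supplies resources $r$, classes $O$, a subclass preorder $\sqsubseteq$ and a membership relation $M$. In~\cite{will}, $M$ is a greatest fixed point; any relation will do here. Resources and labels are coded by hereditarily finite sets. Singletons and joins are eliminated by the universal closures of the well-formed instances of
\begin{gather*}
\Pi x{:}\Sing_T\,a.\ \Id\,T\,x\,a,\tag{Sing-E}\\
(\Pi x{:}T_1.\,P\,x)\to(\Pi x{:}T_2.\,P\,x)\to\Pi x{:}T_1{\vee}T_2.\,P\,x,\tag{Join-E}
\end{gather*}
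where $P:T_1\vee T_2\to\Prop$.

The notation of~\cite{will} does not show the base type $T$ of a singleton, and $\KK_1$ requires $U$ in \rn{Sing-Sub} and \rn{Join-L} to be a \emph{graph type}: one convertible to $\Ent$, a class, a singleton or a join. We treat two presentations. With \emph{typed singletons}, $T$ is part of the term, as in Cooper's calculus~\cite{cooper}, and $U$ is unrestricted. With \emph{bare singletons}, $T$ is not part of the term and $U$ must be a graph type. Bare singletons with unrestricted $U$ lie outside $\KK_1$, and we make no claim about them.

Finally, $\JB:\mathsf{JTerm}\to\mathsf{Code}\to\Prop$ is a constant over two inductive types of finite trees, resource names included. For each pair of closed constructor trees, its \emph{decision axioms} assert either $\JB\,j\,c$ or $\neg\JB\,j\,c$.

\section{A Graph Model \& Untyped Conversion}
\label{sec:model}

\subsection{Tokens, Application \& Abstraction}

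Let $\kappa$ be the successor cardinal of $\sup_n\kappa_n$, and call a set \emph{small} if it has fewer than $\kappa$ members. Since $\kappa$ is regular, a small union of small sets is small.

\emph{Tokens} are generated by two clauses. Each $\alpha\in V_\kappa$ gives an \emph{atom} $(0,\alpha)$. A small set $s$ of tokens and a token $t$ give an \emph{arrow} $(1,s,t)$, written $s\mapsto t$. By regularity, all tokens lie in $V_\kappa$. A symmetric \emph{conflict} relation is defined by recursion on rank:
\begin{itemize}
\item an atom conflicts with every token except itself;
\item $s\mapsto t$ conflicts with $s'\mapsto t'$ if $t$ conflicts with $t'$ and no token of $s$ conflicts with a token of $s'$.
\end{itemize}
An \emph{element} is a conflict-free set of tokens, and $\Dom$ is the set of elements, ordered by inclusion. Two elements are \emph{compatible} if their union is an element. The least element is $\emptyset$. Each \emph{code} $\cd\alpha:=\{(0,\alpha)\}$ is a maximal element.

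A map $F:\Dom^m\to\Dom$ is \emph{continuous} if it is monotone and each token of $F(\bar d)$ lies in $F(\bar s)$ for some small $\bar s\subseteq\bar d$. The same then holds for each small subset of $F(\bar d)$, so continuous maps are closed under composition. For $d,e\in\Dom$ and continuous $F:\Dom\to\Dom$, put
\begin{align*}
d\cdot e&:=\{t:(s\mapsto t)\in d\text{ for some }s\subseteq e\},\\
\Lambda F&:=\{s\mapsto t: s\in\Dom\text{ small},\ t\in F(s)\}.
\end{align*}
We write $\Lambda x.\,F(x)$ for $\Lambda F$, and iterate both operations over tuples.

\begin{lemma}[The untyped $\lambda$-model]\label{lem:lambda}
Application is a continuous map $\Dom^2\to\Dom$. If $F(\bar d,x)$ is continuous, then $\Lambda x.\,F(\bar d,x)$ is an element, is continuous in $\bar d$, and satisfies $(\Lambda x.\,F(\bar d,x))\cdot e=F(\bar d,e)$. Every continuous $H:\Dom\to\Dom$ has a fixed point.
\end{lemma}
\begin{proof}
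If $s\mapsto t$ and $s'\mapsto t'$ lie in $d$ with $s,s'\subseteq e$, then $s$ and $s'$ have no conflict, so $t$ and $t'$ have none. Thus $d\cdot e\in\Dom$. Its token $t$ needs only the small sets $\{s\mapsto t\}$ and $s$.

If $s\mapsto t$ and $s'\mapsto t'$ lie in $\Lambda x.\,F(\bar d,x)$ with $s,s'$ compatible, then $t,t'\in F(\bar d,s\cup s')$, so the arrows do not conflict. The condition $t\in F(\bar d,s)$ needs only a small part of $\bar d$. Applying the abstraction to $e$ gives the union of $F(\bar d,s)$ over small $s\subseteq e$, which is $F(\bar d,e)$. For the fixed point take $w\cdot w$ with $w=\Lambda x.\,H(x\cdot x)$.
\end{proof}

\subsection{Types, Tables \& Universes}

\begin{definition}[Types and values]
A \emph{type} is a set $X\in V_\kappa$ of small, pairwise incompatible elements, called its \emph{values}. Its \emph{extension} $\up X$ is the set of elements that contain a value. Each $d\in\up X$ contains exactly one, written $\val_X(d)$.
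\end{definition}

The two \emph{truth values} are the types $\emptyset$ and $\{\emptyset\}$, with extensions $\emptyset$ and $\Dom$. For a type $X$ and an arbitrary function $f:X\to\Dom$, define the \emph{table}
\[
\tabl(f):=\{v\mapsto t: v\in X,\ t\in f(v)\}.
\]
Arrows with different values on the left never conflict. Hence $\tabl(f)$ is an element, and two tables on $X$ are compatible exactly when their entries are pointwise compatible. Moreover,
\begin{equation}\label{eq:tab}
\tabl(f)\cdot d=\begin{cases}f(\val_X(d))&\text{if }d\in\up X,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
A table whose entries are all $\emptyset$ is $\emptyset$. A \emph{record} $\rcd(d_k)_{k\in K}$ is the table of $\cd k\mapsto d_k$. It is continuous in its finitely many entries, which are recovered by $d.k:=d\cdot\cd k$.

Let $\UU_0$ consist of the two truth values, and let $\UU_{n+1}$ consist of the types in $V_{\kappa_n}$. These sets increase with $n$, and their members are small. Put $\widehat\UU_n:=\{\cd X:X\in\UU_n\}$. For a small type $X$ and types $Y_v$ $(v\in X)$, put
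\[
\Pi(X,Y):=\{\tabl(f): f(v)\in Y_v\text{ for all }v\in X\}.
\]
For types $X_1,X_2$, put $X_1\vee X_2:=\{v^\circ:v\in X_1\cup X_2\}$. Here $v^\circ$ is the union of $\val_Y(v)$ over all types $Y$ with $X_1\cup X_2\subseteq\up Y$. If $X_1\cup X_2$ is itself a type, this is the ordinary union.

\begin{lemma}[Closure]\label{lem:closure}
\leavevmode
\begin{enumerate}
\item $\widehat\UU_n\in\UU_{n+1}$.
\item $\Pi(X,Y)$ is a type. It lies in $\UU_{\imax(m,n)}$ if $X\in\UU_m$ and all $Y_v\in\UU_n$.
\item $X_1\vee X_2$ is a type, and lies in $\UU_n$ if $X_1,X_2$ do. Its extension contains $X_1\cup X_2$, and is contained in $\up Y$ for every type $Y$ with $X_1\cup X_2\subseteq\up Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1)~Distinct codes are incompatible. The set $\widehat\UU_0$ is hereditarily finite, and $\widehat\UU_{n+1}\subseteq V_{\kappa_n}$.

(2)~Distinct functions have incompatible entries somewhere, hence incompatible tables. By regularity of $\kappa$, the tables are small and their ranks are bounded below $\kappa$. If $n=0$, every table is $\emptyset$. If $n>0$, use the inaccessibility of $\kappa_{\max(m,n)-1}$.

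(3)~We have $v^\circ\subseteq v$, which gives the size bounds and the first inclusion. We have $\val_Y(v)\subseteq v^\circ$, which gives the second. If $v^\circ$ and $w^\circ$ are compatible, then $\val_Y(v)=\val_Y(w)$ for every $Y$, so $v^\circ=w^\circ$.
\end{proof}

\subsection{Interpretation of Raw Terms}

Fix an element $I(c,\bar n)$ for each constant $c$ and tuple of numbers $\bar n$. An \emph{assignment} $\rho$ maps level parameters to numbers and variables to elements. We define $\sem a\rho\in\Dom$ by recursion on $a$. Say that $A$ \emph{denotes} the type $X$ at $\rho$ if $\sem A\rho=\cd X$. In that case put $\ext A\rho:=\up X$; if $A$ denotes no type, put $\ext A\rho:=\emptyset$. We abbreviate $\rho[\bar y\mapsto\bar d]$ to $\rho[\bar d]$.

A telescope has a set $\Val(\Delta)\rho$ of value tuples, which may be undefined. The empty telescope has the empty tuple. The set $\Val(\Delta,y{:}B)\rho$ is defined when $\Val(\Delta)\rho$ is defined and $B$ denotes a small type $X_{\bar v}$ at $\rho[\bar v]$ for each of its members $\bar v$. It then consists of the $(\bar v,v)$ with $v\in X_{\bar v}$. Such a set is small, and two distinct tuples in it are incompatible at the first place where they differ.

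Terms other than type formers ignore their type information:
\begin{align*}
\sem x\rho&=\rho(x), & \sem{c.\{\bar\ell\}}\rho&=I(c,\rho(\bar\ell)),\\
\sem{\lambda x{:}A.\,b}\rho&=\Lambda d.\,\sem b\rho[d], & \sem{a\,b}\rho&=\sem a\rho\cdot\sem b\rho,\\
\sem{\{k=a_k\}}\rho&=\rcd(\sem{a_k}\rho)_k, & \sem{a.k}\rho&=(\sem a\rho).k,\\
\sem{\refl\,a}\rho&=\emptyset, & \sem{\Jel\,a\,C\,d\,b\,p}\rho&=\sem d\rho,\\
\sem{(a:A)}\rho&=\sem a\rho, & \sem r\rho&=\cd r .
\end{align*}
Each type former denotes the type listed below when the stated condition holds. Otherwise its denotation is the element $\emptyset$.
\begin{itemize}
\item $\Srt\,\ell$ denotes $\widehat\UU_{\rho(\ell)}$.
\item $\Pi x{:}A.\,B$ denotes $\Pi(X,Y)$, if $A$ denotes a small type $X$ and $B$ denotes $Y_v$ at $\rho[v]$ for each $v\in X$.
\item $[\Delta]$ denotes $\{\rcd(\bar v):\bar v\in\Val(\Delta)\rho\}$, if that set is defined.
\item If $A$ denotes $X$ and $\sem a\rho,\sem b\rho\in\up X$, then $\Id\,A\,a\,b$ denotes $\{\emptyset\}$ when the two values are equal, and $\emptyset$ when they differ.
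\item $\Sing_T\,a$ denotes $\{\val_X(\sem a\rho)\}$, if $T$ denotes $X$ and $\sem a\rho\in\up X$.
\item $T_1\vee T_2$ denotes $X_1\vee X_2$, if each $T_i$ denotes $X_i$.
\item $\Ent$ denotes the set of all $\cd r$, and $O$ denotes the set of $\cd r$ with $(r,O')\in M$ for some $O'\sqsubseteq O$.
\end{itemize}
Bare singletons are postponed to Proposition~\ref{prop:bare}.

\begin{lemma}[Continuity, persistence and conversion]\label{lem:conv}
\leavevmode
\begin{enumerate}
\item $\sem a\rho$ is continuous in the free variables of $a$. If $A$ denotes $X$ at $\rho$, it denotes $X$ at every pointwise larger assignment.
\item $\sem{b[a/x]}\rho=\sem b\rho[\sem a\rho]$, and likewise for levels.
\item If the two sides of each instance of $\delta$ and $\iota$ have equal denotations, then $a\equiv b$ implies $\sem a\rho=\sem b\rho$ for every $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1)~Induct on $a$. Lemma~\ref{lem:lambda} handles everything except type formers. Suppose that a type former returns a code at $\rho$. Its clause has then read fewer than $\kappa$ facts, each saying that a code or a value is contained in the denotation of a subterm. Codes and values are small. By induction, each fact holds at a small part of $\rho$ and at every assignment above that part. The union of these parts is small. Above it the clause reads the same codes and values, by their uniqueness, and returns the same code. This proves continuity. The second claim, which we call \emph{persistence}, follows because codes are maximal.

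(2)~Induct on $b$.

(3)~Equality of denotations at all $\rho$ is a congruence. It contains $\beta$ by Lemma~\ref{lem:lambda} and~(2), and projection by~\eqref{eq:tab}. The other equations hold by definition.
\end{proof}

\section{Semantic Typing \& Subsumption}
\label{sec:sound}

A tuple $\bar d$ \emph{fits} $\Delta=(y_j{:}B_j)_j$ at $\rho$ if $d_j\in\ext{B_j}\rho[\bar d]$ for all $j$. A function $f$ on $\Val(\Delta)\rho$ has an iterated table, again written $\tabl(f)$. It consists of the tokens $v_1\mapsto\cdots\mapsto v_m\mapsto t$ with $t\in f(\bar v)$. The properties of tables, including~\eqref{eq:tab}, extend to iterated tables.

\begin{lemma}[Telescopes]\label{lem:tel}
The term $\Pi\Delta.\,B$ denotes a type at $\rho$ exactly when $\Val(\Delta)\rho$ is defined and $B$ denotes a type $Y_{\bar v}$ at $\rho[\bar v]$ for each member $\bar v$. That type consists of the tables with entries $f(\bar v)\in Y_{\bar v}$. In this situation:
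\begin{enumerate}
\item If $F$ is continuous and $F(\bar v)\in\up Y_{\bar v}$ for all $\bar v$, then $\Lambda\bar x.\,F(\bar x)\in\ext{\Pi\Delta.\,B}\rho$.
\item If $e\in\ext{\Pi\Delta.\,B}\rho$ and $\bar d$ fits $\Delta$, then $e\cdot\bar d\in\ext B\rho[\bar d]$.
\end{enumerate}
Whenever $\Val(\Delta)\rho$ is defined, a tuple fits $\Delta$ exactly when it lies componentwise above a member of $\Val(\Delta)\rho$.
\end{lemma}
\begin{proof}
The description of $\Pi\Delta.\,B$ is the clause for $\Pi$, iterated. For the last claim, choose $v_1,v_2,\dots$ in turn as the values of $d_1,d_2,\dots$. By persistence, $B_j$ denotes the same type at the earlier $d$'s as at the earlier $v$'s, and this gives both directions.

For~(1), let $f(\bar v)$ be the value of $F(\bar v)$. Values are small, so $\tabl(f)\subseteq\Lambda\bar x.\,F(\bar x)$. For~(2), take $\tabl(f)\subseteq e$ and $\bar v\subseteq\bar d$. Then $e\cdot\bar d\supseteq f(\bar v)\in Y_{\bar v}$, and $B$ denotes $Y_{\bar v}$ at $\rho[\bar d]$ by persistence.
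\end{proof}

Call $I$ a \emph{model} of $\Env$ if it satisfies the hypothesis of Lemma~\ref{lem:conv}(3) and $I(c,\bar n)\in\ext A[\bar u\mapsto\bar n]$ for every constant $c.\{\bar u\}:A$ and all $\bar n$. An assignment $\rho$ is \emph{valid} for $\Gamma$ if $\rho(x)\in\ext A\rho$ for each $x{:}A$ in $\Gamma$.

\begin{theorem}[Soundness, typed singletons]\label{thm:sound}
Let $I$ be a model of $\Env$ and let $\rho$ be valid for $\Gamma$. If $\Gamma\vdash a:A$, then $\sem a\rho\in\ext A\rho$. If $\Gamma\vdash A\preceq B$, then $\ext A\rho\subseteq\ext B\rho$.
\end{theorem}
\begin{proof}
Induct on the derivation, for all valid $\rho$ at once. We often omit $\rho$. The rules \rn{Var}, \rn{Const}, \rn{Ann}, \rn{Sub}, \rn{S-Trans} and \rn{S-Conv} follow from the definitions and Lemma~\ref{lem:conv}.

\emph{Formation.} We have $\sem A\in\ext{\Srt\,\ell}$ exactly when $A$ denotes a type in $\UU_{\rho(\ell)}$. This gives \rn{S-Cum}, \rn{Id-F}, \rn{Sing-F} and \rn{Graph}. With Lemma~\ref{lem:closure} it gives \rn{Sort}, $\Pi$-\rn{F} and \rn{Join-F}. For \rn{Rec-F}, use inaccessibility if some level is positive. Otherwise all fields are $\emptyset$, and so is the record.

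\emph{Functions.} In $\Pi$-\rn{I}, the first premise makes $A$ denote a small type $X$. For $v\in X$, the second gives $\sem b\rho[v]\in\ext B\rho[v]$, so in particular $B$ denotes a type there. Apply Lemma~\ref{lem:tel}(1). Rule $\Pi$-\rn{E} is Lemma~\ref{lem:tel}(2) with substitution.

For \rn{S-$\Pi$}, let $d\in\ext{\Pi x{:}A.\,B}$ contain the value $\tabl(f)$. The terms $A$ and $A'$ denote the same $X$. For $v\in X$ we have $f(v)\in\ext B\rho[v]\subseteq\ext{B'}\rho[v]$. So $B'$ denotes a type there, in which $f(v)$ has a value $f'(v)$. Then $\tabl(f')\subseteq\tabl(f)\subseteq d$.

\emph{Records.} In \rn{Rec-I}, the fields named in $\Delta$ fit $\Delta$. They therefore lie above some $\bar v\in\Val(\Delta)$, and the literal contains $\rcd(\bar v)$. In \rn{Rec-E}, if $\sem a\supseteq\rcd(\bar v)$, then the projections lie above $\bar v$, so they fit $\Delta$.

For \rn{Rec-Sub}, let $d\supseteq\rcd(\bar v)$ with $\bar v\in\Val(\Delta)$. The premises, taken at $\rho[\bar v]$, say that the components of $\bar v$ named in $\Delta'$ fit $\Delta'$. They lie above some $\bar v'\in\Val(\Delta')$, and $\rcd(\bar v')\subseteq d$.

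\emph{Identity.} In \rn{Id-I}, $\Id\,A\,a\,a$ denotes $\{\emptyset\}$. In \rn{Id-E}, the extension of $\Id\,A\,a\,b$ is nonempty, so $a$ and $b$ have the same value $v$ in the type denoted by $A$. The pair $(v,\emptyset)$ fits the telescope of $C$, so $\sem C\cdot v\cdot\emptyset$ is the code of a type. Both $\sem{C\,a\,(\refl\,a)}$ and $\sem{C\,b\,p}$ contain this code, hence equal it. So $\sem d\in\ext{C\,b\,p}$.

\emph{Graph rules.} The class rules and \rn{Mem} hold by definition. If $T$ denotes $X$ and $\sem a$ has value $v$, then $\sem a\in\up\{v\}\subseteq\up X$. This gives \rn{Sing-I} and \rn{Sing-Sub}. Lemma~\ref{lem:closure}(3) gives \rn{Join-I}. It also gives \rn{Join-L}: if the join has nonempty extension, the premises make $U$ denote a type whose extension contains $X_1\cup X_2$.
\end{proof}

\begin{proposition}[Bare singletons]\label{prop:bare}
For bare singletons, change the graph clauses as follows. Put $\sem r\rho=\emptyset$ and let every singleton denote $\{\emptyset\}$. Let $\Ent$, a class or a join denote $\{\emptyset\}$ if the earlier clause gives a nonempty type, and $\emptyset$ if it gives the empty type. Then Lemmas~\ref{lem:conv} and~\ref{lem:tel} and Theorem~\ref{thm:sound} still hold.
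\end{proposition}
\begin{proof}
Only the graph rules need checking. Every graph type now has extension $\emptyset$ or $\Dom$, and truth values lie in every $\UU_n$. Formation, \rn{Mem} and \rn{Sing-I} are immediate. In each graph subsumption rule the right side is a graph type. By the definitions or the premises, its extension is nonempty whenever that of the left side is. It is then all of $\Dom$.
\end{proof}

The rest of the paper applies to both presentations.

\section{Inductive Families \& Recursors}
\label{sec:ind}

\begin{theorem}[Inductive extension]\label{thm:ind}
A model of $\Env$ extends to a model of $\Env$ followed by any inductive declaration that satisfies \textup{(A1)--(A3)}. A family without constructors denotes the empty type at all parameters and indices.
\end{theorem}
\begin{proof}
We treat all valuations of the level parameters in the same way. Let $n$ be the value of $\ell$.

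\emph{Step 1: shapes and positions.} By (A1) and soundness, $\Val(\Delta_P,\Delta_I)$ is defined. Interpret $D$ provisionally by the table on this set with constant entry $\cd{\{\emptyset\}}$. Since $\{\emptyset\}\in\UU_n$, this is a model of $\Env$ with $D$ as a bare constant, so soundness applies to the other judgments of (A1).

Fix $\bar p\in\Val(\Delta_P)$. Call the members $\sigma$ of $\Val(\Delta_k)$ the \emph{shapes} of $c_k$. Their recursive fields are $\emptyset$. At a shape, $D\,\bar p\,\bar t_k$ denotes a type. By~\eqref{eq:tab}, $\sem{\bar t_k}$ therefore lies above a unique $\ix(\sigma)\in\Val(\Delta_I)$. Likewise each recursive field $j$ has a set $\Val(\Theta_j)$ of \emph{positions} $\theta$, and at each of them $\sem{\bar s_j}$ lies above a unique $\ix(\sigma,j,\theta)\in\Val(\Delta_I)$. The data for field $j$ are already determined by the values of the earlier fields.

If $y_j$ is forced by index $i$, then
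\begin{equation}\label{eq:forced}
\ix(\sigma)_i=\sigma_j .
\end{equation}
Indeed, by substitution and persistence, $B_j$ denotes the type of which $\ix(\sigma)_i$ is a value. Both sides are thus values of one type, and $\sigma_j=\sem{t_{k,i}}$ contains the other.

\emph{Step 2: the family.} Let $(W_{\bar\imath})$ be a family of subsets of $\Dom$ indexed by $\Val(\Delta_I)$. An \emph{instance} $\bar v$ of a shape $\sigma$ replaces each recursive field by a table $\tabl(g_j)$ on its positions, with $g_j(\theta)\in W_{\ix(\sigma,j,\theta)}$. Let $\node_k(\bar v)$ be the record with $\cd k$ at label $0$ and $v_j$ at label $j$. Put
\[
z(\bar v):=\node_k(\bar v)\ \text{ if }n>0,\qquad z(\bar v):=\emptyset\ \text{ if }n=0 .
\]
Take the least family such that $z(\bar v)\in W_{\ix(\sigma)}$ for every instance $\bar v$ of every shape $\sigma$.

We claim that $W_{\bar\imath}\in\UU_n$. This is clear for $n=0$, so let $n>0$. By induction on its generation, a member of $W_{\bar\imath}$ equals every member compatible with it. To see this, note that compatible nodes have the same tag. Going from left to right, their non-recursive fields are compatible values of one type, so their shapes agree. The entries of their recursive fields are then compatible members of the same sets $W_{\ix(\sigma,j,\theta)}$, and are equal by induction.

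By (A2), the set of shapes and all sets of positions lie in $V_{\kappa_{n-1}}$. Choose an infinite regular $\mu<\kappa_{n-1}$ exceeding the number of positions of every shape. The generation of the family stops by stage $\mu$. By inaccessibility, the union of the family lies in $V_{\kappa_{n-1}}$ at every stage up to $\mu$. This proves the claim.

\emph{Step 3: the constructors.} Now interpret $D$ by the table with entries $\cd{W_{\bar\imath}}$, over all $\bar p$ and $\bar\imath$. It inhabits the type of $D$. Put
\[
I(c_k):=\Lambda\bar p\,\bar a.\ \node_k(\bar a),
\]
which does not depend on the levels. An instance lies above its shape, and $D$ does not occur in the non-recursive $B_j$ or in $\Theta_j$, $\bar s_j$, $\bar t_k$. By persistence, these give the same types, positions and indices at the instance as at the shape. It follows, field by field, that $\Val(\Delta_k)$ is now the set of instances. Since $\node_k(\bar v)\supseteq z(\bar v)\in W_{\ix(\sigma)}$, Lemma~\ref{lem:tel}(1) shows that $I(c_k)$ inhabits its type.

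All the types met here, and in the type of the recursor, are small. They are built by products from the entries in (A1), the $W_{\bar\imath}$, the motive's sort and its members, so they lie in a single $\UU_m$.

\emph{Step 4: the computation rule.} Given arbitrary elements $R,\bar p,C,\bar f,\bar\imath,z$ and a constructor $c_k$, let $a_j$ be the forcing index if $y_j$ is forced, and $z.j$ otherwise. Define
\begin{align*}
h_j&:=\Lambda\bar\theta.\ R\cdot\bar p\cdot C\cdot\bar f\cdot\sem{\bar s_j}[\bar p,\bar a,\bar\theta]\cdot(a_j\cdot\bar\theta),\\
E_k&:=f_k\cdot\bar a\cdot\bar h .
\end{align*}
If $D$ is a subsingleton with a constructor, let $G:=E_1$. Otherwise let $G:=\rcd(E_k)_k\cdot(z.0)$, which selects a branch by the tag of $z$. In both cases $G$ is continuous in all its arguments. Lemma~\ref{lem:lambda} gives an element $R$ with
\[
R=\Lambda\bar p\,C\,\bar f\,\bar\imath\,z.\ G(R,\bar p,C,\bar f,\bar\imath,z),
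\]
and we put $I(\rec_D):=R$. Any term $c_k\,\bar p'\,\bar a$ denotes a node with tag $k$ and fields $\sem{\bar a}$. So both sides of $\iota$ denote $E_k$, whatever the arguments are.

\emph{Step 5: the type of the recursor.} Fix values $\bar p$ and $C$. Let $Z(\bar\imath,z)$ be the type coded by $C\cdot\bar\imath\cdot z$, for $z\in W_{\bar\imath}$. At an instance $\bar v$ of $\sigma$ and a position $\theta$, persistence shows that
\begin{align*}
C\,\bar t_k\,(c_k\,\bar p\,\bar y)&\ \text{ denotes }\ Z(\ix(\sigma),z(\bar v)),\\
C\,\bar s_j\,(y_j\,\bar\theta)&\ \text{ denotes }\ Z(\ix(\sigma,j,\theta),g_j(\theta)).
\end{align*}
Hence the branch types denote types. Fix values $\bar f$ of them. By Lemma~\ref{lem:tel}(1), it suffices to prove
\begin{equation}\label{eq:rec}
R\cdot\bar p\cdot C\cdot\bar f\cdot\bar\imath\cdot z\in\up Z(\bar\imath,z)\qquad(z\in W_{\bar\imath}).
\end{equation}
Induct on the generation of $z\in W_{\bar\imath}$, say $z=z(\bar v)$ and $\bar\imath=\ix(\sigma)$ for an instance of $c_k$. Form $\bar h$ as in Step~4, with $\bar v$ in place of $\bar a$. At a position $\theta$ we have $\sem{\bar s_j}\supseteq\ix(\sigma,j,\theta)$ and $v_j\cdot\theta=g_j(\theta)$. The induction hypothesis, monotonicity and Lemma~\ref{lem:tel}(1) show that each $h_j$ inhabits its type. Lemma~\ref{lem:tel}(2) then gives
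\[
e:=f_k\cdot\bar v\cdot\bar h\in\up Z(\bar\imath,z).
\]
By (A3) there are three cases.
\begin{itemize}
\item If $n>0$, then $z$ has tag $k$ and fields $\bar v$. With~\eqref{eq:forced} we get $\bar a=\bar v$, so the left side of~\eqref{eq:rec} is $e$.
\item If $D$ is a subsingleton, no tag is read. A forced field has $a_j=v_j$ by~\eqref{eq:forced}. Any other field is a proof, so $v_j=\emptyset=z.j=a_j$. Again the left side is $e$.
\item Otherwise the motive lands in $\Prop$. Then $Z(\bar\imath,z)$ is a truth value whose extension contains $e$, so that extension is $\Dom$.
\end{itemize}
This proves~\eqref{eq:rec}. Terms over $\Env$ keep their denotations, and the earlier computation rules hold for arbitrary arguments, so we have a model.
\end{proof}

\section{Environments \& Consistency}
\label{sec:cons}

We interpret an environment one declaration at a time. A definition $c.\{\bar u\}:A:=a$ gets $I(c,\bar n):=\sem a[\bar u\mapsto\bar n]$. This satisfies $\delta$, and it inhabits $A$ by Theorem~\ref{thm:sound}. An inductive declaration is handled by Theorem~\ref{thm:ind}. Only axioms remain.

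\begin{definition}[Environment obligation]\label{def:oblig}
An environment \emph{meets its obligation} if, in the course of this construction, each axiom $c.\{\bar u\}:A$ can be given an element of $\ext A[\bar u\mapsto\bar n]$ for every $\bar n$.
\end{definition}

This is~\cite[Definition~5.1]{will}, read in our model. An environment that meets it has a model.

\begin{lemma}[Standard axioms]\label{lem:axioms}
The obligation can be met for $\irrel$, for $\JB$ with its decision axioms, and for \textup{(Sing-E)} and \textup{(Join-E)}. It can also be met for propositional and functional extensionality, and for choice in the form $\Pi A{:}\Srt\,u.\,\neg\neg A\to A$.
\end{lemma}
\begin{proof}
By soundness each statement denotes a type. A product is nonempty exactly when all its fibers are, so we may argue with values.

For $\irrel:\Pi P{:}\Prop.\,\Pi p,q{:}P.\,\Id\,P\,p\,q$, both $p$ and $q$ have value $\emptyset$. Two truth values that imply each other are equal, and so are two tables with equal entries. For choice, $\neg\neg A$ is true only when $A$ denotes a nonempty type.

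By induction on trees, a closed constructor tree denotes a value of its type, and distinct trees denote distinct values. Interpret $\JB$ by the table with entry $\cd{\{\emptyset\}}$ at the pairs asserted positively and $\cd\emptyset$ elsewhere. All decision axioms are then true.

The only value of a typed singleton is the value of $a$, which gives (Sing-E). For a bare singleton, $\Id\,T\,x\,a$ denotes a type at $x=\emptyset$. So $\emptyset\in\ext T$, the type $T$ denotes $\{\emptyset\}$, and the equation is true. In either presentation, each value $w$ of a join lies below some $v\in X_1\cup X_2$. The hypotheses of (Join-E) make $P\cdot v$ the code of $\{\emptyset\}$, and $P\cdot w=P\cdot v$ because codes are maximal.
\end{proof}

\begin{theorem}[Master consistency]\label{thm:master}
Work in ZFC with inaccessible cardinals $\kappa_0<\kappa_1<\cdots$. Let $\Env$ be a well-formed environment in the sense of \S\ref{sec:kernel}, optionally with a knowledge graph, and with singletons in either presentation of \S\ref{sec:kg}.
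\begin{enumerate}
\item \emph{Semantic typing and subsumption.} Suppose that $\Env$ meets Definition~\ref{def:oblig}, and let $\rho$ be valid for $\Gamma$. If $a$ has type $A$ in $\Gamma$, declaratively or in $\KK_0$ or $\KK_1$, then $A$ denotes a type and $\sem a\rho\in\ext A\rho$. If $\Gamma\vdash A\preceq B$, then $\ext A\rho\subseteq\ext B\rho$.
\item \emph{Consistency.} If $\Env$ meets Definition~\ref{def:oblig}, no closed term has type $\Fls$. In particular this holds if $\Env$ has no axioms, or only axioms listed in Lemma~\ref{lem:axioms}.
\end{enumerate}
\end{theorem}
\begin{proof}
The environment has a model, and Figure~\ref{fig:rules} contains all three systems. So (1) is Theorem~\ref{thm:sound} and Proposition~\ref{prop:bare}. For~(2), $\Fls$ has no constructors, so $\ext\Fls\rho=\emptyset$ by Theorem~\ref{thm:ind}. Every assignment is valid for the empty context.
\end{proof}

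\begin{table}[t]
\centering\footnotesize
\caption{What each proof of the master theorem relies on.}
\label{tab:compare}
\begin{tabularx}{\columnwidth}{@{}l >{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Task} & \textbf{Will~\cite{will}} & \textbf{This paper}\\
\midrule
Conversion & Confluence, subject reduction, lifting, directional soundness & Equations in $\Dom$ (Lemma~\ref{lem:conv})\\
Proofs vs.\ data & Agreement of sorts & No distinction made\\
Declarative typing & Translation into $\KK_1$ & Same induction\\
Transitivity of $\preceq$ & Admissibility proof & Transitivity of $\subseteq$\\
Recursors & Functional and total graph & Fixed point and one induction\\
\bottomrule
\end{tabularx}
\end{table}

\section{Related Work \& Conclusion}

\paragraph{Proof-irrelevant set models.}
Miquel and Werner~\cite{mw} identified the difficulty of combining a two-valued $\Prop$ with untyped conversion. Their solution, extended by Werner~\cite{werner} and by Will~\cite{will}, separates proofs from data and relies on syntactic metatheory to keep them apart. Our tables are Aczel's traces~\cite{aczel}. Lee and Werner~\cite{lw} use traces to admit $\Prop$ into the cumulative hierarchy, but for typed judgmental equality. Siles and Herbelin~\cite{sh} prove typed and untyped conversion equivalent for pure type systems, which have no cumulativity. We need no such equivalence.

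\paragraph{Sets inside untyped $\lambda$-models.}
The domain $\Dom$ is a graph model in the tradition of Scott and Engeler~\cite{scott,engeler}, with a coherence relation. Continuity at a large cardinal, used to make room for set theory, appears in the work of Berline and Grue~\cite{bg}. The two closest antecedents are due to Howe and Miquel. In Howe's semantics of Nuprl~\cite{howe}, sets approximate untyped programs, and consistent members of a set must be equal. Miquel~\cite{miquel} models the Extended Calculus of Constructions in coherence spaces, with types generated by incompatible points and subtyping as inclusion. The plan of \S\S\ref{sec:model}--\ref{sec:sound} follows these two works. Miquel supplies a separate coherence space for the inhabitants of impredicative types. We instead let the least element be the only proof value and obtain impredicativity from traces. That choice also handles index-forced elimination, since the projections of $\emptyset$ are again proofs.

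\paragraph{Inductive families and domain models.}
Step~2 of Theorem~\ref{thm:ind} is the usual rule-set interpretation~\cite{dybjer}, in the language of shapes and positions~\cite{containers}. Carneiro et al.~\cite{inversion} use a domain model of dependent types for a different purpose, namely to prove injectivity of type formers without normalization.

\paragraph{Conclusion.}
Table~\ref{tab:compare} lists what the change of model removes. Once a term need only contain its value, untyped conversion and a two-valued $\Prop$ can be interpreted in one structure. Confluence and subject reduction still matter for the correctness of a type checker, and we have not reproved them. Consistency of the kernel follows without them.

\end{document}
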